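# Uniformly Hyperbolic Members of the $k$-Body Embedded Gaussian Random Ensembles for Bosons in Three Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$-body embedded Gaussian ensembles for $m$ bosons in $l=3$ single-particle levels, with $k$ fixed and $m\to\infty$. For every $k\ge4$ we prove that, with positive probability, the mean-field flow is Anosov on all energy shells of an interval. The proof rests on an explicit four-body interaction. For every $\delta>0$ and all sufficiently large $k$, such an interval holds more than a fraction $1-\delta$ of the many-body levels, again with positive probability. Within the interval the eigenstates thermalize in mean square. The regular behaviour known for two levels is therefore not forced by the dense limit.

## 1. Introduction

The embedded ensembles of Mon and French [1] bring the few-body nature of physical forces into random-matrix theory. For bosons they admit a dense limit, in which the particle number $m$ grows at fixed rank $k$ and fixed number $l$ of single-particle levels. Asaga, Benet, Rupp and Weidenmüller [2] proved that spectral and ensemble averages differ in this limit. For $l=2$ they also found overlapping picket-fence spectra, and neighbouring eigenfunctions with quite different profiles in Fock space. They traced these features to the small number of random variables and to the structure of the bosonic Hamiltonian, and they left open what happens for larger $l$. How much of this regularity does the dense limit enforce?

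Related work gives the following picture.

(i) For $l=2$ the mean-field flow is integrable, which accounts for the picket fences [3].

(ii) Three-level models show chaos in numerical simulations [4,5]. The semiclassical theory of universality for bosons takes a fully chaotic mean-field flow as a hypothesis [6].

(iii) Uniformly hyperbolic (Anosov) energy shells exist in $\mathbb R^4$; see Beiner [7], who addresses a question of Herman [8]. Examples are thin tubes around Givental's non-orientable Lagrangian surfaces [9].

Item (iii) is the closest rigorous result we know. Polynomial approximation turns such a tube into a bosonic example, but with no control of the rank or of the fraction of levels involved.

In this Letter we control each of these, for $l=3$ and for both the orthogonal and the unitary ensemble. First, an explicit interaction of rank four is Anosov at all sufficiently small positive energies. Second, at sufficiently high rank, Anosov shells can fill any prescribed fraction below one of phase space. Both properties give events of positive probability. On the Anosov shells we then derive eigenstate thermalization in mean square.

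Both constructions join geodesic flows of negative curvature through narrow necks. Gluing such flows with a twist goes back to Handel and Thurston, and to Foulon and Hasselblatt [10]. Our first metric resembles Montgomery's metric for three bodies [11]. Nearly flat sheets joined by thin tubes were used by Donnay and Pugh [12]. The step from the flow to the eigenfunctions adapts the arguments of Shnirelman and Zelditch [13].

## 2. Definitions

Throughout, $l=3$, and Hilbert space has dimension $N=(m+1)(m+2)/2$. A $k$-body interaction $V_k$ with $k$-particle matrix $v$ has the symbol
$$H(z)=\langle z^{\otimes k}|v|z^{\otimes k}\rangle,\qquad z\in\mathbb C^3,\quad |z|=1 .$$
This is a function on $\mathbb{CP}^2$. We write $\hat H=V_k/\binom mk$, with eigenvalues $E_i$ and eigenvectors $|i\rangle$.

The map $v\mapsto H$ identifies Hermitian matrices with the space $\mathcal P_k$ of real-valued polynomials of bidegree $(k,k)$. Multiplication by $|z|^2$ gives $\mathcal P_k\subset\mathcal P_{k+1}$. Real symmetric matrices correspond to *even* symbols, $H(\bar z)=H(z)$.

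The unitary ensemble BEGUE($k$) is a non-degenerate Gaussian measure on $\mathcal P_k$. The orthogonal ensemble BEGOE($k$) is such a measure on the even subspace. Hence every neighbourhood of an even $H\in\mathcal P_k$ has a positive probability, independent of $m$, in both ensembles.

The mean-field flow $i\dot z=\partial H/\partial\bar z$ is Hamiltonian for the Fubini–Study form and preserves the normalized volume $\mu$. A constant factor in the symplectic form only rescales time, and we drop such factors in Sections 3–5.

We call a compact interval $J$ of positive length *hyperbolic* for $H$ if every shell $H^{-1}(E)$ with $E\in J$ is non-empty, regular and connected, and carries an Anosov flow. Anosov flows form a $C^1$-open set [14]. Thus $J$ remains hyperbolic under $C^2$-small changes of $H$.

## 3. The Quadratic Form

We use the following criterion [15]. Let $X$ be a nowhere vanishing vector field on a closed three-manifold $\Sigma$. Let $Q$ be a smooth quadratic form of signature $(1,1)$ on $T\Sigma/\mathbb RX$, and let $Q'$ be its derivative along the linearized flow. *If $Q'$ is positive definite, the flow is Anosov.* Multiplying $X$ by a positive function multiplies $Q'$ by that function, so we may change time freely.

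On a surface with metric $g$ and curvature $K$, the Hamiltonian $|\xi|_g$ generates the geodesic flow. With $Y$ the normal Jacobi field, we have
$$Q_g=YY',\qquad Q_g'=Y'^2-KY^2 . \tag{1}$$

We need a second form near a crossing of two Lagrangian surfaces. In canonical coordinates $(q,p)\in\mathbb R^2\times\mathbb R^2$ put
$$q=e^{a}(\cos\alpha,\sin\alpha),\qquad p=e^{\sigma-a}\big(\cos(\alpha+\psi),\sin(\alpha+\psi)\big),$$
and consider
$$h=|q|\,|p|\,e^{-\Phi}. \tag{2}$$
Suppose that $\Phi$ and its derivatives in $(a,\alpha,\psi,\sigma)$ up to third order are $O(s)$, where $s$ is small and may depend on the point. A shell $h=\varepsilon$ is given by $\sigma=\log\varepsilon+\Phi$ and has coordinates $(a,\alpha,\psi)$. We call it a *neck*.

The momenta conjugate to $a$ and $\alpha$ are $e^\sigma\cos\psi$ and $e^\sigma\sin\psi$. Let $X$ be $e^\sigma$ times the Hamiltonian field of $\log h$, and let $\partial_\perp=-\sin\psi\,\partial_a+\cos\psi\,\partial_\alpha$. Hamilton's equations read
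$$a'=\cos\psi+O(s),\qquad \alpha'=\sin\psi+O(s),\qquad \psi'=\partial_\perp\Phi .$$
Here $\Phi$ is differentiated at fixed $\sigma$. Differentiating along the shell instead changes the result by $O(s^2)$.

Write a tangent vector of the shell as $y\,\partial_\perp+\eta\,\partial_\psi$ modulo $X$. The linearized equations state that its bracket with $X$ vanishes modulo $X$. They are
$$y'=\eta+O(s)y+O(s)\eta,\qquad \eta'=\big(\partial_\perp^2\Phi+O(s^2)\big)y+O(s)\eta .$$
Take a function $\chi(a)$ with $0\le\chi\le1$ and $|\chi_a|\le\frac12$, and a function $w=O(s)$. The form
$$Q=y\eta+\chi\cos\psi\,\eta^2-w\,y^2 \tag{3}$$
has signature $(1,1)$, and
$$Q'=\big(1+\chi_a\cos^2\psi+O(s)\big)\eta^2+\big(\partial_\perp^2\Phi-w'+O(s^2)\big)y^2+O(s)\,y\eta . \tag{4}$$

The function $\chi$ serves to connect the two surfaces. For $\Phi=0$ the flow is the geodesic flow of the cylinder $|dq|^2/|q|^2$, for which $Q_g=y\eta$. It is also the geodesic flow of the cylinder $|dp|^2/|p|^2$, with covector $-q$. In this second description
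$$\tilde a=\mathrm{const}-a,\qquad \tilde\alpha=\alpha+\psi,\qquad \tilde\psi=\pi-\psi,$$
so that
$$\tilde y=-y-\cos\psi\,\eta,\qquad \tilde\eta=-\eta,\qquad \tilde y\tilde\eta=y\eta+\cos\psi\,\eta^2. \tag{5}$$
Thus $\chi=0$ matches the geodesic form over the $q$-plane, and $\chi=1$ matches the one over the $p$-plane.

## 4. Interactions of Rank Four

Let $\zeta=e^{2\pi i/3}$ and
$$U_\pm=|z|^4-\big|z_1^2+\zeta^{\pm1}z_2^2+\zeta^{\mp1}z_3^2\big|^2,\qquad H_*=U_+U_-\in\mathcal P_4 . \tag{6}$$
The corresponding interaction is the normal-ordered product of two pairing forces. Complex conjugation exchanges $U_+$ and $U_-$, so $H_*$ is even. We study the shells $h=\varepsilon$ of $h=\sqrt{H_*}/3$ for small $\varepsilon$.

Writing $(z_1,e^{\pm i\pi/3}z_2,e^{\mp i\pi/3}z_3)=x+i\tilde x$ with real vectors $x,\tilde x$, we have
$$U_\pm=4\,|x\times\tilde x|^2. \tag{7}$$
Hence $U_\pm$ vanishes exactly on a Lagrangian real projective plane $\Lambda_\pm$. On either plane the other factor equals $3f$, where
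$$f=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2 .$$
The two planes therefore meet only in the three coordinate points.

A neighbourhood of $\Lambda_\pm$ has cotangent coordinates $(x,\xi)$ [16]. By (7) and rotational symmetry, $U_\pm$ is a positive multiple of the round $|\xi|^2$, up to $O(|\xi|^3)$. Away from the crossings this gives
$$h^2=|\xi|_g^2+O(|\xi|^3),\qquad g=\mathrm{const}\cdot g_{\rm round}/f. \tag{8}$$
Put $e=x_1^2x_2^2x_3^2$ for the moment. On the unit sphere, $\nabla^2f=4-20f$ and $|\nabla f|^2=4f+12e-16f^2$. The curvature of $g_{\rm round}/f$ is therefore
$$f\Big(1+\tfrac12\nabla^2\log f\Big)=-f-\frac{6x_1^2x_2^2x_3^2}{f}\le-f<0. \tag{9}$$

This bound degenerates at the crossings, which we examine next. Cyclic permutations of the $z_j$ preserve $U_\pm$, so it suffices to treat $(1,0,0)$. In the gauge $z_1>0$, set
$$z_2=e^{-i\pi/3}q_1+e^{i\pi/3}p_1,\qquad z_3=e^{i\pi/3}q_2-e^{-i\pi/3}p_2 .$$
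The symplectic form is a constant multiple of $dq\wedge dp$. Equation (7) gives exactly $U_+=3|p|^2(1-G_+)$ and $U_-=3|q|^2(1-G_-)$, with
$$G_+=\tfrac34|p|^2+\big(|q|\cos\psi-\tfrac12|p|\cos2(\alpha+\psi)\big)^2,$$
$$G_-=\tfrac34|q|^2+\big(|p|\cos\psi-\tfrac12|q|\cos2\alpha\big)^2 .$$
So $h$ has the form (2), with
$$\Phi=-\tfrac12\log\big[(1-G_+)(1-G_-)\big],\qquad s=r^2:=|q|^2+|p|^2 .$$
We work in the region $|q|,|p|\le r_0$, with $r_0$ small. The constants below do not depend on $\varepsilon$.

Where $\cos\psi=0$ we have $\partial_\perp^2=\partial_a^2$ and $G_++G_-=r^2(\frac34+\frac14\cos^22\alpha)$. Since $\partial_a^2r^2=4r^2$, at these points
$$\partial_\perp^2\Phi\ge\tfrac32r^2-O(r^4).$$
The $\psi$-derivative of $\partial_\perp^2\Phi$ is $O(r^2)$. Hence there is a constant $C$ such that, for all $\psi$,
$$\partial_\perp^2\Phi\ge r^2\big(\tfrac32-C|\cos\psi|-O(r^2)\big)\ge r^2\big(1-C^2\cos^2\psi\big).$$
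The negative term is removed by the choice
$$w=-\tfrac12C^2\big(|q|^2-|p|^2\big)\cos\psi,\qquad w'=-C^2r^2\cos^2\psi+O(r^4).$$
Let $\chi=0$ for $a\ge\frac12\log\varepsilon+2$, and $\chi=1$ for $a\le\frac12\log\varepsilon-2$. We insert this in (4) and use $2r^2|y\eta|\le r(\eta^2+r^2y^2)$. For small $r_0$ we obtain
$$Q'\ge\tfrac14\big(\eta^2+r^2y^2\big) \tag{10}$$
on the whole neck, uniformly in $\varepsilon$.

It remains to join $Q$ to $Q_g$. Rescale $\xi\to\varepsilon\xi$. By (8), over compact subsets of the punctured plane $\Lambda_+$, the shell and its flow converge smoothly, up to a time change, to the unit cosphere bundle of $g$ and its geodesic flow. The limit does not depend on the cotangent chart. Indeed, a change of chart has the form $(x,\xi)\mapsto(x+O(\xi),\xi+O(\xi^2))$, and it tends to the identity after rescaling.

In this limit $r=|q|$, and $Q$ tends to $Q_0=y\eta-wy^2$, which still obeys (10). Also $g=da^2+d\alpha^2+O(r^2)$, together with derivatives. Thus $(Y,Y')$ differs from $(y,\eta)$ by $O(r^2)(|y|+|\eta|)$. By (9), $-K\ge cr^2$, where $c$ denotes positive constants. It follows that
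$$Q_g-Q_0=O(r^2)(y^2+\eta^2),\qquad Q_g'\ge c\big(\eta^2+r^2y^2\big).$$

Let $\kappa(a)$ rise from $0$ to $1$ on $[\log r_0-L,\log r_0]$, with slope at most $2/L$. The form $\kappa Q_g+(1-\kappa)Q_0$ equals $y\eta+O(r^2)$, so it has signature $(1,1)$. Its derivative is at least
$$c\big(\eta^2+r^2y^2\big)-O(r^2/L)\big(y^2+\eta^2\big),$$
which is positive definite for large $L$. By (5), the same argument applies at the end facing $\Lambda_-$, because $\eta^2+r^2y^2$ and $\tilde\eta^2+r^2\tilde y^2$ are comparable.

Now fix $r_0$ and $L$. The interpolation regions and the regions outside the necks lie over compact subsets of the punctured planes. There the strict inequalities of the limit persist for small $\varepsilon>0$. On the rest of the shell we have (10).

For small $\varepsilon$ the shell consists of two circle bundles over connected surfaces, joined by three necks. It is therefore regular and connected, and the criterion of Section 3 applies. We have proved the following.

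**Theorem 1.** *There is $E_*>0$ such that every compact interval $J\subset(0,E_*)$ of positive length is hyperbolic for the four-body interaction (6). For $l=3$ and every $k\ge4$, each such $J$ is hyperbolic with positive probability in both BEGOE($k$) and BEGUE($k$).*

## 5. Interactions of High Rank

The shells just found lie close to two surfaces. To fill most of phase space, we pack it with thick tubes around Lagrangian tori and connect these through one thin tube around $\Lambda=\mathbb{RP}^2$.

We use the canonical coordinates
$$z=\big(\sqrt{I_1}\,e^{i\theta_1},\ \sqrt{I_2}\,e^{i\theta_2},\ \sqrt{1-I_1-I_2}\,\big),$$
with $I$ in an open triangle and $\theta\in\mathbb T^2$. In these coordinates $\mu$ is uniform, and conjugation is $\theta\mapsto-\theta$. Over the triangle, $\Lambda$ consists of the four sheets $\theta=\theta_*\in\{0,\pi\}^2$.

Fix a small $\delta>0$. Choose finitely many disjoint closed discs $D_j=\{|I-c_j|\le R_j\}$ that cover more than a fraction $1-\delta$ of the triangle. Let $\Lambda^\circ$ be $\Lambda$ with all points $(c_j,\theta_*)$ removed.

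We first choose a metric $g$ on $\Lambda^\circ$. This surface has negative Euler characteristic. It is thus diffeomorphic to the interior of a hyperbolic surface with geodesic boundary circles of equal length. In each boundary collar, replace the profile $\cosh t$ by a positive function whose second derivative is positive up to some point, and which is constant from there on. Continue the collar to infinity and rescale. The ends are then flat half-cylinders $dt^2+d\alpha^2$, with $t\ge0$ and $\alpha$ modulo $2\pi$, and $K<0$ everywhere else.

Any two families of equally many disjoint parametrized discs in $\mathbb{RP}^2$ are related by a diffeomorphism. We may therefore arrange that, on a neighbourhood of each punctured disc,
$$g=\frac{|dI|^2}{|I-c_j|^2},\qquad t=4+\log\frac{R_j}{|I-c_j|}. \tag{11}$$

We take cotangent coordinates $(x,\xi)$ near $\Lambda$ in which conjugation is $\xi\mapsto-\xi$, and which equal $(I,\theta-\theta_*)$ near the discs. The usual proof of the neighbourhood theorem [16] supplies them. One starts from the normal exponential map of a compatible, conjugation-invariant metric that equals $|dI|^2+|d\theta|^2$ near the discs. Moser's correction is then equivariant, and it is the identity on the fibres where the two symplectic forms already agree.

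Next we choose metrics on the tori. Let $\varepsilon>0$ be small, and put $\rho_j=\varepsilon/R_j$. We need an even function $u_j$ on $\mathbb T^2$, smooth and positive away from the points $\theta_*$, with
$$u_j=|\theta-\theta_*|\quad\text{on the four discs }|\theta-\theta_*|\le\rho_j,$$
$$\nabla^2\log u_j<0\quad\text{and}\quad|\log(u_j/\rho_j)|\le2\delta\quad\text{outside them}. \tag{12}$$

To construct it, take a smooth function $\beta$ that is the identity up to $\log\rho_j$, has $\beta''<0$ on $(\log\rho_j,\log\rho_j+\delta)$, and is constant afterwards. Start from $\log u_j=\beta(\log|\theta-\theta_*|)$, extended by that constant. Poisson's equation, with a source of mean zero, provides a smooth even $\Gamma$ with $\nabla^2\Gamma>0$ outside the four discs. Multiply $\Gamma$ by a radial cutoff that rises from $0$ to $1$ strictly inside the annuli where $\beta''<0$. Subtracting a small multiple of this product from $\log u_j$ yields (12).

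The metric $g_j=|d\theta|^2/u_j^2$ has curvature $u_j^2\nabla^2\log u_j$. It is cylindrical on the four discs and negatively curved outside them.

Now define
$$h=|I-c_j|\,u_j(\theta)\quad\text{on }D_j\times\mathbb T^2,\qquad h=|\xi|_g\quad\text{over the rest of }\Lambda. \tag{13}$$
On $\partial D_j\times\mathbb T^2$, the inequality $h<e^{-2\delta}\varepsilon$ forces $|\theta-\theta_*|<\rho_j$. There both formulas read $|I-c_j|\,|\theta-\theta_*|$.

We fix $\varepsilon$ so small that the relevant tubes lie in the cotangent chart and the two regions meet nowhere else. Then $\{h<e^{-2\delta}\varepsilon\}$ is open in $\mathbb{CP}^2$, the function $h^2$ is smooth and even on it, and its smaller closed sublevel sets are compact. The shells of positive energy in this set are regular and connected.

Since $u_j\le e^{2\delta}\rho_j$, the set $\{h\le e^{-3\delta}\varepsilon\}$ contains all points with $|I-c_j|\le e^{-5\delta}R_j$. The set $\{h=0\}$ is null. Hence, for small $\varepsilon_0>0$,
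$$\mu\{\varepsilon_0\le h\le e^{-3\delta}\varepsilon\}>(1-\delta)e^{-10\delta}-\delta\ge1-12\delta . \tag{14}$$

We work on the compact set $M=\{\varepsilon_0/2\le h\le e^{-5\delta/2}\varepsilon\}$. Let $Z\subset M$ be the closed part lying over the cylindrical ends of $\Lambda^\circ$, where for $I\in D_j$ we require $|\theta-\theta_*|\le\rho_j$. On $Z$ we have $h=|q||p|$, with $a=4+\log R_j-t$. Over the discs, $q=I-c_j$ and $p=\theta-\theta_*$. Outside $Z$, the flow is the geodesic flow of $g$ or of some $g_j$, at points of negative curvature.

Outside $Z$ let $Q$ be the form (1). On $Z$ let it be (3) with $w=0$, where $\chi=0$ for $t\le\frac12$ and $\chi=1$ for $t\ge\frac72$. By (5) these definitions join smoothly. The form $Q'$ is positive definite outside $Z$ and equals $(1+\chi_a\cos^2\psi)\eta^2$ on $Z$. So $Q'\ge0$, and its null vectors are those over $Z$ with $\eta=0$.

A small perturbation removes this degeneracy. Let $W$ be a smooth function on $\Lambda^\circ$ that equals $t^2$ on the ends. Regard it as an even function on $M$, through the base point near $\Lambda$ and through (11) on $D_j\times\mathbb T^2$. Put $h_\lambda=he^{-\lambda W}$.

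On $Z$, where $t$ is bounded, this is (2) with $\Phi=\lambda t^2$ and $s=\lambda$. Choose $w=2\lambda t\cos\psi$. As $t'=-\cos\psi+O(\lambda)$, we get
$$\partial_\perp^2\Phi-w'=2\lambda\sin^2\psi+2\lambda\cos^2\psi+O(\lambda^2)=2\lambda+O(\lambda^2).$$
Extend the resulting forms (3) from $Z$ to a smooth family $Q_\lambda$ on $M$ that reduces to $Q$ at $\lambda=0$. By (4), the $\lambda$-derivative of $Q_\lambda'$ at $\lambda=0$ equals $2y^2>0$ on the non-zero null vectors of $Q'$. The unit vectors over $M$ form a compact set. Hence $Q_\lambda'$ is positive definite on $M$ for small $\lambda>0$.

Choose a compact interval $J\subset(\varepsilon_0/2,e^{-5\delta/2}\varepsilon)$ whose interior contains $[\varepsilon_0,e^{-3\delta}\varepsilon]$, and fix a small $\lambda>0$. Compose $h_\lambda$ with a non-decreasing function that is the identity near $J$ and is constant near its values on either part of $\partial M$. Extension by these two constants gives a smooth even function on $\mathbb{CP}^2$. The interval $J$ is hyperbolic for this function, and the set in (14) is mapped into the interior of $J$.

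The functions $\bar z_iz_j$ embed $\mathbb{CP}^2$ in a Euclidean space, so polynomials in them are dense in $C^2$. Averaging over conjugation keeps an approximation even. Both properties just stated are $C^2$-open. They therefore hold near an even element of some $\mathcal P_{k_0}$, within every $\mathcal P_k$ with $k\ge k_0$. Renaming $12\delta$ as $\delta$, we arrive at the second result.

**Theorem 2.** *Let $l=3$. For every $\delta>0$ there is $k_0$ such that the following holds for all $k\ge k_0$. With positive probability, in both BEGOE($k$) and BEGUE($k$), the symbol $H$ has a hyperbolic interval $J$ with $\mu(H^{-1}(J))>1-\delta$.*

For the unitary ensemble this is the most one can ask. By Sard's theorem, applied to the one-body part, $H$ is almost surely a Morse function. The shells near its minimum are then unions of three-spheres, which carry no Anosov flow [17]. So the Anosov shells almost surely miss a set of positive volume.

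## 6. Eigenfunctions

We return to finite $m$. A complex polynomial symbol $A$ of rank $r$ defines an operator $\hat A$ as in Section 2. It is the average of a fixed $r$-particle operator over all sets of $r$ particles, so its norm is bounded in $m$. Two random sets of fixed sizes meet with probability $O(1/m)$, and they share two or more particles with probability $O(1/m^2)$. This gives the first two of the standard relations [18]
$$\|\hat A\hat B-\widehat{AB}\|=O(1/m),\qquad \big\|im[\hat H,\hat B]-\widehat{\dot B}\big\|=O(1/m),\qquad \frac1N\operatorname{Tr}\hat A=\int A\,d\mu . \tag{15}$$
The third follows from unitary invariance. Here $\dot B$ is the derivative along the mean-field flow $\phi_t$. By (15), the fraction of levels in a hyperbolic interval $J$ tends to $\mu(H^{-1}(J))>0$.

Every shell in a hyperbolic interval is mixing. Indeed, a smooth volume-preserving Anosov flow on a connected manifold is mixing unless it has a closed global cross-section [14]. The symplectic form would be non-degenerate on such a section. The section would then represent a non-zero class in $H_2(\mathbb{CP}^2)$ and have positive self-intersection. This is impossible, because the gradient of $H$ pushes it off itself.

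Let $\langle A\rangle_E$ be the microcanonical average, extended smoothly from $J$ to $\mathbb R$. Let $\nu(E)$ be any smooth real function. Put
$$F=A-\langle A\rangle_H,\qquad F_t=e^{-i\nu(H)t}\,F\circ\phi_t,\qquad B_T=-\int_0^T\Big(1-\frac tT\Big)F_t\,dt .$$
Integration by parts gives
$$F-\dot B_T+i\nu(H)B_T=\frac1T\int_0^TF_t\,dt .$$
By mixing on each shell and dominated convergence, the right-hand side tends to zero in $L^2(H^{-1}(J))$. Given $\gamma>0$, we take $T$ large and approximate $B_T$ in $C^1$ by a polynomial symbol $B$. Then
$$\int_{H^{-1}(J)}\big|F-\dot B+i\nu(H)B\big|^2d\mu<\gamma. \tag{16}$$

Consider the operator
$$\mathcal R=\hat A-\langle A\rangle_{\hat H}-im[\hat H,\hat B]+i\hat B\,\nu(\hat H).$$
We approximate continuous functions of $\hat H$ uniformly by polynomials, and the indicator of $J$ from above by continuous functions. Equations (15) and (16) then give
$$\limsup_{m\to\infty}\frac1N\sum_{E_i\in J}\|\mathcal R|i\rangle\|^2\le\gamma.$$
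On the other hand,
$$\langle j|\hat A|i\rangle-\langle A\rangle_{E_i}\delta_{ij}=\langle j|\mathcal R|i\rangle+i\big[m(E_j-E_i)-\nu(E_i)\big]\langle j|\hat B|i\rangle .$$
Sum the squared modulus over the pairs with $E_i\in J$ for which the square bracket has modulus at most $\tau$, and divide by $N$. The upper limit is at most $2\gamma+2\tau^2\sup_m\|\hat B\|^2$. Letting $\tau\to0$ and then $\gamma\to0$ proves the following.

**Theorem 3.** *Let $l=3$, and let $J$ be hyperbolic for $H\in\mathcal P_k$. For every polynomial symbol $A$ and every smooth real function $\nu$,*
$$\lim_{\tau\to0}\ \limsup_{m\to\infty}\ \frac1N\sum_{E_i\in J}\ \sum_{j:\,|m(E_j-E_i)-\nu(E_i)|\le\tau}\big|\langle j|\hat A|i\rangle-\langle A\rangle_{E_i}\delta_{ij}\big|^2=0. \tag{17}$$
*In particular, the choice $\nu=0$ gives*
$$\lim_{m\to\infty}\frac1N\sum_{E_i\in J}\big|\langle i|\hat A|i\rangle-\langle A\rangle_{E_i}\big|^2=0. \tag{18}$$

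We compare this with the two-level case. If $A$ is a polynomial in the $|z_j|^2$, then $\hat A$ is diagonal in the occupation-number basis, with entries $A(n/m)+O(1/m)$. Write $c_{in}$ for the components of $|i\rangle$ in that basis. By (18), for all but $o(N)$ levels in $J$, the profile $\sum_n|c_{in}|^2\delta_{n/m}$ is weakly close to the microcanonical one, which depends only on the energy. Interlaced families with macroscopically different profiles, such as those in Fig. 5 of Ref. [2], cannot each hold a positive fraction of these levels.

Equation (17) excludes the sharp transition frequencies that go with a picket fence. For instance, for $l=2$, $H=|z_1|^2$ and $A=\bar z_1z_2$, the entire transition strength lies at $\nu=1$.

## 7. Conclusions

Three single-particle levels suffice for uniformly hyperbolic motion in the dense limit. It occurs with positive probability for every rank $k\ge4$. For sufficiently high rank it can cover all but an arbitrarily small fraction of the spectrum, and the eigenstates in that part thermalize in mean square.

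This limits any extension of the regular picture of Ref. [2]. For $l=3$ there is no positive lower bound, valid almost surely and for all ranks, on the regular fraction of phase space or on the fraction of non-thermal eigenstates. The non-ergodicity of the ensemble proved in Ref. [2] is unaffected. It coexists with members whose own dynamics is mixing on nearly all of phase space.

We have not estimated $k_0(\delta)$ or the probabilities, which may be very small, and we make no claim about typical members. Nor do we prove Wigner–Dyson statistics, since (17) concerns energy differences of order $1/m$, while the mean level spacing is of order $1/m^2$. The constructions do not treat $l\ge4$, and they leave undecided whether rank two or three can produce an Anosov shell for $l=3$.
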